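\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\one{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{On the Exact Error Constants of $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the error of constrained $\ell_1$ minimization can be under restricted isometry conditions. In the noiseless case we find the best constant in the error bound of Cai, Xu and Zhang, as a function of $\theta_{k,tk}/(1-\delta_{tk})$, for every $1\le t\le2$. Under their hypothesis it never exceeds $4+2\sqrt6$, whereas their constant is unbounded. We also find the best constant under a condition on $\delta_{tk}$ alone, and the exact worst-case error of the Dantzig selector when $\delta_k+\theta_{k,k}<1$. For sparse signals with noise level $\epsilon$ and $\ell_2$ tolerance $\eta\ge\epsilon$, the worst-case error is shown to be exactly $(\epsilon+\eta)/\sqrt{1-\delta_{2k}}$ when $\delta_{2k}\le1/\sqrt3$. Analogues are given for other orders and for mutual incoherence.
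\end{abstract}

\section{Introduction}

Constrained $\ell_1$ minimization is the standard method for reconstructing a nearly sparse vector from few linear measurements. The data are
\[
y=F\beta+z,
\]
where $F\in\R^{n\times p}$ is known, $\beta\in\R^p$ is the signal and $z$ is noise. According to the type of noise, one takes a solution $\hat\beta$ of
\begin{align*}
(P)\quad&\min\|\gamma\|_1\quad\text{subject to}\quad F\gamma=y,\\
(DS)\quad&\min\|\gamma\|_1\quad\text{subject to}\quad \|F^T(y-F\gamma)\|_\infty\le\lambda,\\
(P_1)\quad&\min\|\gamma\|_1\quad\text{subject to}\quad \|y-F\gamma\|_2\le\eta .
\end{align*}

Guarantees for these programs are usually stated through the restricted isometry constants $\delta$ and the restricted orthogonality constants $\theta$. Cand\`es and Tao \cite{CT} worked under $\delta_{2k}+\theta_{k,2k}<1$. Cai, Xu and Zhang \cite{CXZ} needed only $\delta_{1.5k}+\theta_{k,1.5k}<1$, and for $(P)$ they proved
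\begin{equation}\label{main}
\|\hat\beta-\beta\|_2\le C_0\,k^{-1/2}\|\beta_{-\max(k)}\|_1 ,
\end{equation}
where $\beta_{-\max(k)}$ is $\beta$ with its $k$ entries of largest modulus set to zero. The order $1.5k$ was lowered to $1.25k$ in \cite{CWX}. Cai and Zhang \cite{CZ13} then reached the sharp condition $\delta_k+\theta_{k,k}<1$. For $\delta_{tk}$ alone the sharp threshold is
\[
\delta_*(t)=\sqrt{(t-1)/t}\quad(t\ge4/3),\qquad \delta_*(t)=t/(4-t)\quad(t<4/3),
\]
by Cai and Zhang \cite{CZ14} and Zhang and Li \cite{ZL}; see also \cite{DG}. R.~Y.~Zhang \cite{RZ} recently carried this threshold over to the Lasso.

The sharpness in these works concerns the conditions. As far as we know, the best value of $C_0$ has not been found under any of them. We determine it here, for the conditions on $(\delta_{tk},\theta_{k,tk})$ with $1\le t\le2$ and for the conditions on $\delta_{tk}$ alone. Thus the bounds of \cite{CXZ,CZ13,CZ14,ZL} for $(P)$ are replaced by optimal ones.

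We also obtain exact results with noise. The largest gain is for $(P_1)$ and $k$-sparse signals. If $t\ge3/2$ and $\delta_{tk}\le\sqrt{(t-1)/(t+1)}$, we show that the error is at most $(\epsilon+\eta)/\sqrt{1-\delta_{tk}}$ whenever $\|z\|_2\le\epsilon\le\eta$. This is the bound one would get if $\hat\beta-\beta$ were known to be $tk$-sparse, and it is attained. At $\delta_{2k}=1/2$ it lowers the constant $5.91$ of \cite{CZ14} to $\sqrt2$.

Section \ref{s2} collects notation and tools. Section \ref{s3} treats the noiseless case and contains the main result, Theorem \ref{A}. Bounded error and mutual incoherence are the subject of Section \ref{s4}, and Gaussian noise of Section \ref{s5}. Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{s2}

We write $v_S$ for the vector equal to $v$ on $S$ and to zero elsewhere. The all-ones vector and matrix are $\one$ and $J$. The constants $\delta_j$ and $\theta_{j,j'}$ are the least numbers such that
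\[
\big|\|Fv\|_2^2-\|v\|_2^2\big|\le\delta_j\|v\|_2^2,\qquad
|\ip{Fv}{Fv'}|\le\theta_{j,j'}\|v\|_2\|v'\|_2
\]
for all $j$-sparse $v$ and all $j'$-sparse $v'$ with support disjoint from that of $v$. Throughout, $tk$ is an integer and
\[
r=t-1,\qquad L=1-\delta,\qquad U=1+\delta,\qquad s=k^{-1/2}\|\beta_{-\max(k)}\|_1 .
\]
A constant is called \emph{sharp} if no smaller one is valid for all $k$, all dimensions and all data satisfying the hypothesis.

Let $h=\hat\beta-\beta$, which we may assume nonzero. Let $T$ index its $k$ entries of largest modulus, and put
\[
P=\|h_T\|_2,\qquad \tau=\frac{\|h_{T^c}\|_1}{\sqrt k\,P}.
\]
If $\beta$ is feasible, the usual cone inequality $\|h_{T^c}\|_1\le\|h_T\|_1+2\sqrt k\,s$ holds \cite{CXZ,CZ14}. Also $\|h_T\|_1\le\sqrt kP$ and $\|h_{T^c}\|_\infty\le P/\sqrt k$. Hence
\begin{equation}\label{cone}
P(\tau-1)\le2s,\qquad \|h\|_2^2\le P^2(1+\tau).
\end{equation}
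The function
\[
\Psi(\tau,x)=\frac{2\sqrt{1+\tau x}}{\tau-1}\qquad(\tau>1,\ x\ge0)
\]
decreases in $\tau$ and increases in $x$. By (\ref{cone}),
\begin{equation}\label{psi}
\tau>1\ \text{ and }\ \|h\|_2^2\le P^2(1+\tau x)\quad\Longrightarrow\quad\|h\|_2\le\Psi(\tau,x)\,s .
\end{equation}

The first tool is contained in Lemma 1.1 of \cite{CZ14}; see also \cite{CZ13,XX}.

\begin{prop}[Cai and Zhang]\label{poly}
Every vector $v$ is a convex combination of $j$-sparse vectors that are supported in ${\rm supp}(v)$ and have $\ell_2$ norm at most $N_j(v)=j^{-1/2}\max(\|v\|_1,j\|v\|_\infty)$.
\end{prop}

So the inequality defining $\theta_{j,j'}$ holds for non-sparse $v$ or $v'$ if the corresponding norm is replaced by $N_j(v)$ or $N_{j'}(v')$. The next proposition lets us take $h$ constant on $T$ without changing $P$, $\tau$ or $\|h\|_2$.

\begin{prop}\label{flat}
Let $h'_i=P/\sqrt k$ on $T$ and $h'_i=|h_i|$ off $T$. There is a matrix $F'$ with $\|F'h'\|_2=\|Fh\|_2$ whose constants $\delta_j$ and $\theta_{j,j'}$ are at most those of $F$.
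\end{prop}

\pf{Proposition \ref{flat}} After changing signs of columns and scaling $h$, we have $h\ge0$ and $P^2=k$. For a permutation $\pi$ of $T$, let $V_\pi$ send the $i$th basis vector to $h_{\pi(i)}$ times the $\pi(i)$th one if $i\in T$, and fix it otherwise. Then $V_\pi h'=h$. The map $V_\pi$ preserves sparsity and disjointness of supports, and the average of $\|V_\pi v\|_2^2$ over $\pi$ is $\|v\|_2^2$. Stack the matrices $FV_\pi/\sqrt{k!}$ to form $F'$. The claim for $\delta$ follows by averaging, and the claim for $\theta$ by averaging and Cauchy--Schwarz. \qed

\medskip
We shall also need to control the variance of a sparse decomposition. For this we use pivotal sampling, due to Deville and Till\'e \cite{DT}; see also \cite{Sr}. Oliveira \cite{Ol} used independent sampling in a similar way.

\begin{prop}\label{round}
Let $m\ge2$ and $\delta_m\le\delta$. Suppose $|v_i|\le1$ for $i\notin S$ and $\sum_{i\notin S}|v_i|=m-|S|$. Let $u$ be supported in $S\cup\{i:|v_i|=1\}$, and put $W=\sum_{i\notin S}|v_i|(1-|v_i|)$. Then there is $V\in[0,UW]$ such that, for all real $a,b$,
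\[
L\big(\|au+bv\|_2^2+b^2W\big)\le\|F(au+bv)\|_2^2+b^2V\le U\big(\|au+bv\|_2^2+b^2W\big).
\]
\end{prop}

\pf{Proposition \ref{round}} Start from $v$. If one coordinate outside $S$ has modulus in $(0,1)$, then so does a second, because the moduli have an integer sum. Move these two moduli in opposite directions, keeping their sum, until one reaches $0$ or $1$. Choose between the two directions at random so that the step has mean zero.

After at most $p$ steps we reach a random vector $X$ with $EX=v$ and $E\|X-v\|_2^2=W$, such that $au+bX$ is $m$-sparse. The steps are $2$-sparse martingale differences, so $V:=E\|F(X-v)\|_2^2\le UW$. Now apply the definition of $\delta_m$ to $au+bX$ and take expectations. \qed

\medskip
Our lower bounds for $(P)$ use matrices with a one-dimensional kernel, as do the counterexamples of \cite{DG,CZ14}.

\begin{prop}\label{low}
Let $\tau>1$, $0<x\le1$ and $m=\lceil k\tau/x\rceil$. Suppose the kernel of $F$ is spanned by $h=(\one_k,x\one_m)$. Then there is $\beta$ with $s>0$ for which $(P)$, with $y=F\beta$, has a unique solution, and
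\[
\|\hat\beta-\beta\|_2\ge\frac{2\sqrt{1+\tau x}}{\tau-1+3/k}\,s .
\]
\end{prop}

\pf{Proposition \ref{low}} Let $j$ be the least integer with $k+jx>\|h\|_1/2$, so $1\le j\le m$. Let $\beta$ equal $-h$ on the first $k+j$ coordinates and $0$ elsewhere. The function $a\mapsto\|\beta+ah\|_1$ has its only minimum at $a=1$. Finally, $\|h\|_2^2\ge k(1+\tau x)$ and $\sqrt k\,s=jx\le(k(\tau-1)+3)/2$. \qed

\medskip
The last inequality of this section is proved in the Appendix.

\begin{prop}\label{fill}
If $\delta_k\le\delta$ and $\theta_{k,k}\le\theta$, then every $h\ne0$ satisfies
\[
(L+\theta)\|h\|_2^2\le\|Fh\|_2^2+\theta P^2\big(1+\max(\tau,1)\big)^2 .
\]
\end{prop}

\section{Exact Constants in the Noiseless Case}\label{s3}

In this section $y=F\beta$ and $\hat\beta$ is any solution of $(P)$. We start from the following result.

\begin{thm}[Cai, Xu and Zhang \cite{CXZ}]\label{old}
Suppose $\delta_{1.5k}+\theta_{k,1.5k}<1$, and let $\rho=\theta_{k,1.5k}/(1-\delta_{1.5k})$. Then (\ref{main}) holds with $C_0=2\sqrt2/(1-\rho)$.
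\end{thm}

This constant depends on $F$ only through $\rho$. The next theorem, with $t=1.5$ and $\kappa=\sqrt{1.5}/\rho$, gives the smallest function of $\rho$ that can replace it. The cases $t=1$ and $t=2$ cover the conditions of \cite{CZ13} and \cite{CT}.

\begin{thm}\label{A}
Let $1\le t\le2$ and $\kappa>1$. Suppose that $\delta_{tk}<1$ and
\[
\kappa\,\theta_{k,tk}\le\sqrt t\,(1-\delta_{tk}).
\]
For $0\le u\le1$ put $\tau_u=\kappa+ru$ and $x_u=\dfrac{u(1+\tau_u)}{1+u(\kappa+r)}$. Then (\ref{main}) holds with
\[
C_0=K_t(\kappa):=\max_{0\le u\le1}\frac{2\sqrt{1+\tau_ux_u}}{\tau_u-1}.
\]
This constant is sharp for every $t$ and $\kappa$.
\end{thm}

\pf{Theorem \ref{A}} Write $\delta=\delta_{tk}$ and $\theta=\theta_{k,tk}$. Note that $0\le x_u\le x_1=1$ and that $Fh=0$.

If $t=1$, Proposition \ref{poly} gives $LP^2\le|\ip{Fh_T}{Fh_{T^c}}|\le\theta P^2\max(\tau,1)$. Thus $\tau\ge\kappa$, and (\ref{cone}) and (\ref{psi}) give the bound $\Psi(\kappa,1)=K_1(\kappa)$.

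Let $t>1$. By Proposition \ref{flat} and scaling, we may assume $h=1$ on $T$ and $0\le h\le1$. Let $R$ index the next $rk$ largest entries and $O$ the remaining ones. Since $\delta<1$, we have $h_O\ne0$. Put
\[
\mu=\|h_R\|_1/(rk)\in(0,1],\qquad b=\|h_O\|_1/k .
\]
Then $\tau=r\mu+b$, $\|h_O\|_\infty\le\mu$ and $\|h_R\|_2^2\ge rk\mu^2$.

If $\mu_0$ is the least entry on $R$, then
\[
\sum_{i\notin T}h_i(h_i-\mu_0)\le\sum_{i\in R}(h_i-\mu_0)=rk(\mu-\mu_0).
\]
When $\tau\ge r$ this gives $\|h\|_2^2\le k(1+\tau\mu)$. Since $r\le1$, by (\ref{psi}) it suffices to show that
\begin{equation}\label{goal}
\tau>1\quad\text{and}\quad\Psi(\tau,\mu)\le K_t(\kappa).
\end{equation}

We have $N_k(h_O)\le\sqrt k\max(b,\mu)$, so
\[
L\|h_{T\cup R}\|_2^2\le|\ip{Fh_{T\cup R}}{Fh_O}|\le\theta\|h_{T\cup R}\|_2\sqrt k\max(b,\mu).
\]
As $\|h_{T\cup R}\|_2\ge\sqrt{k/t}\,(1+r\mu)$, we get $\max(b,\mu)\ge\kappa(1+r\mu)/t\ge\kappa\mu>\mu$. Therefore
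\begin{equation}\label{b}
b\ge\kappa(1+r\mu)/t\ge\kappa\mu .
\end{equation}

\emph{Case 1: $b<t\mu$.} Since $1+r\mu\ge r+\mu$, (\ref{b}) yields
\[
b+t\mu\ge\frac\kappa t\big((1+r\mu)+(r+\mu)\big)=\kappa(1+\mu).
\]
Hence $\tau-1=b+t\mu-(1+\mu)\ge(\kappa-1)(1+\mu)$. Also $\tau\le3\mu$, so $1+\tau\mu\le(1+\mu)^2$. Thus $\Psi(\tau,\mu)\le2/(\kappa-1)=\Psi(\tau_0,x_0)$, and (\ref{goal}) holds.

\emph{Case 2: $b\ge t\mu$.} Put $D=b-\kappa\mu\ge0$, $c=1/(1+D)$ and $v=\frac{1-c}{1+c}h_R+h_O$. The equation $\ip{F(h_T+c^2h_R)}{Fh}=0$ can be rewritten as
\begin{equation}\label{id}
\|F(h_T+ch_R)\|_2^2=-c^2\ip{Fh_{T\cup R}}{Fh_O}-(1-c^2)\ip{Fh_T}{Fv}.
\end{equation}
We have $\frac{1-c}{1+c}=\frac D{2+D}\le\frac b2\le\frac bt$. So the entries of $h_O$ and $v$ are at most $b/t$, while both vectors have $\ell_1$ norm at least $kb$. Consequently
\[
N_{tk}(h_O)=\sqrt{k/t}\;b,\qquad N_{tk}(v)=\sqrt{k/t}\,\Big(\frac{1-c}{1+c}r\mu+b\Big).
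\]
Also $N_k(h_{T\cup R})=\sqrt k(1+r\mu)$. The left side of (\ref{id}) is at least $Lk(1+c^2r\mu^2)$. Proposition \ref{poly} now gives
\[
\kappa(1+c^2r\mu^2)\le c^2(1+r\mu)b+(1-c)^2r\mu+(1-c^2)b,
\]
that is,
\[
\tau-\kappa\ge r\mu\big(2c-c^2(1+D)\big)=\frac{r\mu}{1+D}.
\]
Put $u=(\tau-\kappa)/r>0$. Since $1+D=1+\tau-(\kappa+r)\mu$, the last inequality reads $\mu\le u(1+\tau)/(1+u(\kappa+r))$. If $u\le1$, then $\tau=\tau_u$ and $\mu\le x_u$. If $u>1$, then $\tau>\tau_1$ and $\mu\le1=x_1$. Either way (\ref{goal}) follows.

\emph{Sharpness.} Fix $u\in(0,1]$. Take $h$ as in Proposition \ref{low} with $(\tau,x)=(\tau_u,x_u)$, and set
\[
G=\|h\|_1\,{\rm diag}(1/h_i)-J .
\]
By Cauchy--Schwarz, $G$ is positive semidefinite and its kernel is spanned by $h$. For disjointly supported $v,v'$ that are $k$-sparse and $tk$-sparse,
\[
|v^TGv'|\le\|v\|_1\|v'\|_1\le k\sqrt t\,\|v\|_2\|v'\|_2 .
\]
Let $d_i=\|h\|_1/h_i-k\kappa$. Since $\|h\|_1\ge k(1+\tau_u)$, we have $d_i\ge k(1+ru)$ for $i\le k$ and $d_i\ge k(1+ru)/u$ for $i>k$. So the sum of $1/d_i$ over any $tk$ indices is at most $1$. For $tk$-sparse $v$, Cauchy--Schwarz gives $(\sum v_i)^2\le\sum d_iv_i^2$, which means $v^TGv\ge k\kappa\|v\|_2^2$.

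It follows that a matrix with $F^TF=G/\|G\|$, where $\|G\|$ is the operator norm, satisfies the hypothesis. Letting $k\to\infty$ in Proposition \ref{low}, we see that any valid $C_0$ is at least $\Psi(\tau_u,x_u)$. The value $u=0$ follows by continuity. \qed

\begin{cor}\label{abs}
If $1<t\le2$ and $\delta_{tk}+\theta_{k,tk}<1$, then (\ref{main}) holds with $C_0=2/(\sqrt t-1)$, and this is sharp. In particular, the best absolute constant under the hypothesis of Theorem \ref{old} is $4+2\sqrt6$.
\end{cor}

\pf{Corollary \ref{abs}} Take $\kappa=\sqrt t$, so that $r=\kappa^2-1$. Then
\[
\tau_u(1+\tau_u)\le(1+\kappa)(\kappa+2ru)\le2(1+\kappa)(1+ru).
\]
Hence $\tau_ux_u\le2(1+\kappa)u=2ru/(\kappa-1)$, and $\sqrt{1+\tau_ux_u}\le(\tau_u-1)/(\kappa-1)$. This shows $K_t(\sqrt t)=2/(\sqrt t-1)$. For $\kappa>\sqrt t$ the examples above satisfy $\delta_{tk}+\theta_{k,tk}<1$, and $K_t(\kappa)\ge2/(\kappa-1)$. Let $\kappa$ decrease to $\sqrt t$. \qed

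\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item Rounded values of the constants for $t=1.5$ are as follows.
\[
\begin{array}{l|cccc}
\rho&0.1&0.5&0.9&0.99\\\hline
\text{Theorem \ref{old}}&3.14&5.66&28.3&283\\
\text{Theorem \ref{A}}&0.63&2.06&5.56&8.43
\end{array}
\]
As $\rho\to0$ the sharp constant tends to zero at the rate $\sqrt\rho$.
\item If $\delta_k\le\delta$, $\theta_{k,k}\le\theta$ and $\delta+\theta<1$, the case $t=1$ gives
\[
C_0=\frac{2\sqrt{\theta(1-\delta+\theta)}}{1-\delta-\theta}.
\]
This is sharp for each individual pair with $0<\theta\le2\delta$. Indeed, apply Proposition \ref{low} to $F^TF=(L+\theta)(I-J/p)$ with $p=k+\lceil kL/\theta\rceil$. For $t>1$ we claim sharpness only as a function of $\kappa$.
\end{enumerate}

We turn to conditions on $\delta_{tk}$ alone. Define
\[
\varphi(x)=\frac{1-\delta+(1+\delta)(t-1)x^2}{2\delta x}\qquad(x>0).
\]

\begin{thm}\label{B}
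Let $tk\ge2$, $0<\delta<\delta_*(t)$ and $\delta_{tk}\le\delta$.
\begin{enumerate}
\item If $t(1+\delta)\ge2$, then (\ref{main}) holds with $C_0=\max_{0<x\le1}\Psi(\varphi(x),x)$.
\item If $t(1+\delta)<2$ and $(1+\delta)tk/2$ is an integer, then (\ref{main}) holds with
\[
C_0=\Psi(\varphi(1),1)=\frac{2\sqrt{2t\delta(1+\delta)}}{t-(4-t)\delta}.
\]
\end{enumerate}
Both constants are sharp.
\end{thm}

\pf{Theorem \ref{B}} First let $t>1$. The argument up to (\ref{tau}) uses only $\delta<1$. The kernel vector $h$ has more than $tk$ nonzero entries, so there is $\alpha>0$ with $\sum_{i\notin T}\min(|h_i|/\alpha,1)=rk$. Let $S=T\cup\{i:|h_i|\ge\alpha\}$ and $j=tk-|S|>0$. Apply Proposition \ref{round} with $u=h_S$ and $v=h_{S^c}/\alpha$, noting that $\|v\|_2^2+W=j$.

Put $A=\|h_S\|_2$ and $B=\alpha\sqrt j$. The matrix $\mathcal M$ of the quadratic form
\[
(a,b)\mapsto U(a^2+b^2)-\|F(au/A+bv/\sqrt j)\|_2^2-b^2V/j
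\]
has its eigenvalues in $[0,2\delta]$. Since $Fh=0$, it maps $(A,B)$ to $U(A,\nu B)$, where $\nu=1-V/(Uj)\ge\|v\|_2^2/j>0$. From $\mathcal M^2\preceq2\delta\mathcal M$ we obtain
\[
U(A^2+\nu^2B^2)\le2\delta(A^2+\nu B^2).
\]
With $\tau'=\sqrt rB/A$ and $x=\nu B/(\sqrt rA)$, this says $\tau'\ge\varphi(x)$. Moreover $\|h\|_2^2\le A^2(1+\tau'x)$, $A\ge P$ and $P\tau\ge\alpha r\sqrt k\ge A\tau'$. In particular
\begin{equation}\label{tau}
\tau\ge\tau'\ge\varphi(x)\ge\min\varphi=\sqrt{(1-\delta^2)r}/\delta .
\end{equation}
The minimum is attained at $x_*=\sqrt{L/(Ur)}$, and $\varphi$ increases beyond $x_*$.

In part 1 the hypotheses force $t\ge4/3$, so $\min\varphi>1$. They also give $x_*\le1$. If $x\le1$, we use $A(\tau'-1)\le P(\tau-1)\le2s$ to get $\|h\|_2\le\Psi(\tau',x)s\le\Psi(\varphi(x),x)s$. If $x>1$, then $\tau\ge\varphi(1)$, and (\ref{cone}) gives $\|h\|_2\le\Psi(\varphi(1),1)s$.

In part 2 let $k'=Utk/2<k$ and $t'=2/U>1$, so that $t'k'=tk$. Let $T'\subset T$ index the $k'$ largest entries, and put $a=\|h_{T'}\|_2/\sqrt{k'}$. Inequality (\ref{tau}) for $(k',t')$ gives $\|h_{T'^c}\|_1\ge k'aL/\delta$. The entries outside $T'$ have modulus at most $a$, and $a\ge P/\sqrt k$. Hence
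\[
\|h_{T^c}\|_1\ge\big(k'L/\delta-(k-k')\big)a=k\varphi(1)a .
\]
Here $\varphi(1)>1$, because $\delta<\delta_*(t)\le t/(4-t)$. So $\tau\ge\varphi(1)$, and (\ref{cone}) gives the bound.

For sharpness let $x\in(0,1]$, with $x=1$ in part 2. Take $h$ as in Proposition \ref{low} with $\tau=\varphi(x)$, and let $F^TF=U(I-hh^T/\|h\|_2^2)$. For $|S|\le tk$,
\[
\|h_S\|_2^2\le k(1+rx^2)=\frac{2\delta}U\,k\big(1+x\varphi(x)\big)\le\frac{2\delta}U\|h\|_2^2 .
\]
Thus $\delta_{tk}\le\delta$. Let $k\to\infty$ in Proposition \ref{low}. \qed

\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item For $t\ge2$, part 1 covers every $\delta<\delta_*(t)$. In part 2, integrality can be arranged by increasing $\delta$ by less than $2/(tk)$, so the formula gives the limiting best constant as $k\to\infty$ for every $\delta$.
\item For $t\ge4/3$ the quantity $1/\min\varphi$ already appears in the bounds of \cite{CL,RZ}. Combined with (\ref{cone}), it gives $C_0\approx4.52$ at $\delta_{2k}=1/2$. Theorem 2.1 of \cite{CZ14} gives about $7.61$. The sharp value is about $3.93$.
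\end{enumerate}

\section{Exact Constants under Bounded Error}\label{s4}

We begin with the Dantzig selector. The upper bound below is a short refinement of the argument of \cite{CZ13}. The main point is that the minimizer itself attains it, at every ratio of noise to approximation error.

\begin{thm}\label{DS}
Suppose $\delta_k\le\delta$, $\theta_{k,k}\le\theta$, $\delta+\theta<1$ and $\|F^Tz\|_\infty\le\lambda$. Put $\Lambda=\sqrt k\lambda$. Every solution of $(DS)$ satisfies
\begin{equation}\label{ds}
\|\hat\beta-\beta\|_2\le\frac{2\sqrt{(\Lambda+\theta s)\big(2\Lambda+(1-\delta+\theta)s\big)}}{1-\delta-\theta}.
\end{equation}
Conversely, fix such $\delta,\theta$ with $0<\theta\le2\delta$, and fix $\Lambda>0$ and $s\ge0$. The supremum of the error over all such $F,z$ and all $\beta$ with $\|\beta_{-\max(k)}\|_1\le\sqrt k\,s$ tends to the right side of (\ref{ds}) as $k\to\infty$.
\end{thm}

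\pf{Theorem \ref{DS}} Proposition \ref{poly} and (\ref{cone}) give
\begin{equation}\label{head}
LP^2\le\|Fh_T\|_2^2\le\ip{Fh_T}{Fh}+\theta P(P+2s).
\end{equation}
Since $\ip{Fh_T}{Fh}\le2\Lambda P$, we get $P\le P_*:=2(\Lambda+\theta s)/(L-\theta)$. By (\ref{cone}), $\|h\|_2^2\le2P_*(P_*+s)$, which is (\ref{ds}). The converse is proved in the Appendix. \qed

\medskip
In the rest of this section $\hat\beta$ solves $(P_1)$, $\|z\|_2\le\epsilon\le\eta$ and $E=\epsilon+\eta$. Thus $\|Fh\|_2\le E$. For sparse $\beta$, the bound in \cite{CXZ} is $\sqrt2(1+\delta_{1.5k})E/(1-\delta_{1.5k}-\theta_{k,1.5k})$. The following bound is smaller and needs only the condition of \cite{CZ13}.

\begin{thm}\label{l2}
If $\delta_k\le\delta$, $\theta_{k,k}\le\theta$ and $\delta+\theta<1$, then
\[
\|\hat\beta-\beta\|_2\le\frac{\sqrt{1-\delta+\theta}}{1-\delta-\theta}\big(\epsilon+\eta+2\sqrt\theta\,s\big).
\]
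\end{thm}

\pf{Theorem \ref{l2}} Let $c=L+\theta$. Dividing (\ref{head}) by $\|Fh_T\|_2\ge\sqrt LP$ gives $(L-\theta)P\le\sqrt LE+2\theta s$. Hence
\[
P\big(1+\max(\tau,1)\big)\le2(P+s)\le2(\sqrt LE+cs)/(L-\theta).
\]
By Proposition \ref{fill} and $2\sqrt{\theta L}\le c$,
\[
c(L-\theta)^2\|h\|_2^2\le c^2E^2+8\theta\sqrt L\,cEs+4\theta c^2s^2\le c^2(E+2\sqrt\theta s)^2. \qed
\]

The coefficient of $s$ is the sharp one from Section \ref{s3}. We do not claim this for the coefficient of $\epsilon+\eta$. The proof, like those in \cite{CXZ,CZ13,CZ14}, uses only that $\hat\beta$ is feasible and that $\|\hat\beta\|_1\le\|\beta\|_1$. To reach a sharp noise constant we use the optimality conditions as well.

\begin{thm}\label{oracle}
Let $\beta$ be $k$-sparse and $t\ge3/2$. If $\delta_{tk}\le\sqrt{(t-1)/(t+1)}$, then
\[
\|\hat\beta-\beta\|_2\le\frac{\epsilon+\eta}{\sqrt{1-\delta_{tk}}}.
\]
Equality is attained for every $k$, every $\epsilon\le\eta$ and every such value of $\delta_{tk}$.
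\end{thm}

Suppose $\hat\beta\ne0$ and $Fh\ne0$. Then $(\beta+\hat\beta)/2$ is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. The multiplier is positive because $\hat\beta\ne0$. Thus $\omega=(F\hat\beta-y)/\eta$ is a unit vector, and $F^T\omega$ is a negative multiple of a subgradient $g$ of $\|\cdot\|_1$ at $\hat\beta$. Since $Fh=\eta\omega+z$, we have $\|Fh-\frac E2\omega\|_2\le\frac E2$. Therefore
\begin{equation}\label{kkt}
\|Fh\|_2^2\le E\ip\omega{Fh},\qquad \ip gh<0 .
\end{equation}
The next proposition exploits the angle between $\omega$ and $Fh$.

\begin{prop}\label{angle}
In this situation let $h=Q(e+\xi e')$, where $Q>0$, $0<\xi<1$, $\|e\|_2=1$, $e'\perp e$ and $\ip g{e+e'}=0$. Let $f$ be the component of $Fe'$ orthogonal to $Fe$. Suppose that $d>0$, $0\le\rho<1$ and $\chi\ge0$ satisfy
\[
\|Fe\|_2^2\ge d,\qquad|\ip{Fe}{Fe'}|\le\rho\|Fe\|_2^2,\qquad\|e'\|_2^2\le\chi+\|f\|_2^2/d .
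\]
Then
\begin{equation}\label{frac}
\|h\|_2\le\frac{(1-\xi)\sqrt{1+\chi\xi^2}}{(1-\rho\xi)(1+\xi-2\rho\xi)}\cdot\frac E{\sqrt d}.
\end{equation}
If $\rho\le3/5$ and $\chi\le5/4$, the first fraction is at most $1$.
\end{prop}

\pf{Proposition \ref{angle}} Write $Fe'=-\rho'Fe+f$ with $|\rho'|\le\rho$, and let $\nu=\|f\|_2/\|Fe\|_2$. In orthonormal coordinates, $Fh$ and $F(e+e')$ are positive multiples of $(1-\rho'\xi,\nu\xi)$ and $(1-\rho',\nu)$. Since $\omega\perp F(e+e')$, the ratio $\ip\omega{Fh}/\|Fh\|_2$ is at most the sine of the angle between these vectors. By Cauchy--Schwarz in the denominator, this sine satisfies
\[
\frac{(1-\xi)\nu}{\sqrt{(1-\rho'\xi)^2+\nu^2\xi^2}\,\sqrt{\nu^2+(1-\rho')^2}}\le\frac{1-\xi}{1+\xi-2\rho\xi}.
\]
So (\ref{kkt}) gives $\|Fh\|_2\le E(1-\xi)/(1+\xi-2\rho\xi)$. On the other hand,
\[
\|Fh\|_2^2\ge Q^2\big(d(1-\rho\xi)^2+\xi^2\|f\|_2^2\big)\ge\frac{d(1-\rho\xi)^2}{1+\chi\xi^2}\|h\|_2^2 .
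\]
This proves (\ref{frac}). If $\rho\le3/5$ and $\chi\le5/4$, the numerator in (\ref{frac}) is at most $(1-\xi)(1+\frac58\xi^2)\le1-\frac{27}{32}\xi$, and the denominator is at least $1-\frac45\xi$. \qed

\pf{Theorem \ref{oracle}} Put $\delta=\sqrt{(t-1)/(t+1)}\ge1/\sqrt5$, so that $r=2\delta^2/(LU)$. Multiplying $F,y,\epsilon,\eta$ by $\sqrt{L/(1-\delta_{tk})}\le1$ keeps the isometry constant at most $\delta$. It therefore suffices to prove $\|h\|_2\le E/\sqrt L$.

Let $T_0\supset{\rm supp}(\beta)$ have $k$ elements. The bound is immediate if $h$ is $tk$-sparse. If $Fh=0$, then $\hat\beta$ solves $(P)$ with data $F\beta$, and $h=0$ by Theorem \ref{B}. So we may assume that (\ref{kkt}) holds and that $h$ has more than $rk$ nonzero entries outside $T_0$. At those entries $g_i={\rm sgn}(h_i)$.

\emph{Step 1: decomposition of $h$.} Choose $\alpha>0$ with $\sum_{i\notin T_0}\min(|h_i|/\alpha,1)=rk$. Let $v_i=g_i$ on $T_0$ and $v_i={\rm sgn}(h_i)\min(|h_i|/\alpha,1)$ off $T_0$. Put $u=h-\alpha v$. Proposition \ref{round} applies with $S=T_0$, and
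\[
\ip gu=\ip vu,\qquad\ip gv=\|g_{T_0}\|_2^2+rk=\|v\|_2^2+W .
\]
Since $\ip gh<0$, we have $\ip gu<0$. Let $e=u/\|u\|_2$ and $a=-\ip ge$. As $g_iu_i\ge0$ off $T_0$, we have $0<a\le\|g_{T_0}\|_2\le\sqrt k$. Define
\[
b=\sqrt{\ip gv-a^2}\ge\sqrt{rk},\qquad\zeta=b/a\ge\sqrt r,\qquad\tilde e=(v+ae)/b,\qquad e'=\tilde e/\zeta .
\]
Then $\tilde e\perp e$, $\|\tilde e\|_2^2=1-W/b^2$ and $\ip g{e'}=a$. With $Q=\|u\|_2-\alpha a$ we have $h=Qe+(\alpha b^2/a)e'$, and $\ip gh<0$ means $\alpha b^2<aQ$. Thus $h=Q(e+\xi e')$ with $Q>0$ and $0<\xi<1$.

\emph{Step 2: the parameters.} Put $d=\|Fe\|_2^2$, $q=\ip{Fe}{F\tilde e}$ and $d'=\|F\tilde e\|_2^2+V/b^2$. By Proposition \ref{round}, the matrix $\left(\begin{smallmatrix}d&q\\q&d'\end{smallmatrix}\right)$ has its eigenvalues in $[L,U]$. Hence
\begin{equation}\label{det}
q^2\le(d-L)(d'-L),\qquad q^2\le(U-d)(U-d').
\end{equation}
Either $d'-L\le U-d$ or $U-d'\le d-L$, so $q^2\le(d-L)(U-d)$. Let $\rho=|q|/(d\zeta)$ and $w=L/d\le1$. Then
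\begin{equation}\label{rho}
2\rho^2\le\frac{LU(d-L)(U-d)}{\delta^2d^2}=1-\Big(\frac{Uw-1}\delta\Big)^2 .
\end{equation}

From $V\le UW$ we get $U\|\tilde e\|_2^2\le U-d'+\|F\tilde e\|_2^2$. Also $\|F\tilde e\|_2^2=q^2/d+\zeta^2\|f\|_2^2$ and $d\le U$. So Proposition \ref{angle} applies with
\[
\chi=\frac{U-d'+q^2/d}{U\zeta^2}\le\frac LU\Big(\frac U\delta-\frac{\rho^2}{1-w}\Big).
\]
The last inequality uses the first part of (\ref{det}) and $\zeta^2\ge r$; the subtracted term is omitted if $q=0$. In particular $\chi\le L/\delta\le\sqrt5-1<5/4$.

\emph{Step 3: conclusion.} If $\rho\le3/5$, Proposition \ref{angle} gives $\|h\|_2\le E/\sqrt d\le E/\sqrt L$.

Otherwise (\ref{rho}) gives $\rho<0.71$ and $w\le(1+0.53\delta)/(1+\delta)$. The arithmetic--geometric mean inequality gives
\[
w\chi\le\frac LU\Big(\frac U\delta+\rho^2-(1-w)\frac U\delta-\frac{\rho^2}{1-w}\Big)
\le\frac LU\Big(\sqrt{U/\delta}-\rho\Big)^2\le\frac LU\Big(\sqrt{U/\delta}-\frac35\Big)^2 .
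\]
These bounds on $w$ and $w\chi$ decrease in $\delta$. Evaluating them at $1/\sqrt5$ gives $w<0.855$ and $w\chi<0.55$. Hence
\[
(1-\xi)\sqrt{w+w\chi\xi^2}\le(1-\xi)(0.925+0.3\xi^2)\le0.925-0.85\xi .
\]
The denominator in (\ref{frac}) is at least $(1-0.71\xi)(1-0.42\xi)$. This exceeds $0.925-0.85\xi$, because the difference $0.075-0.28\xi+0.2982\xi^2$ has negative discriminant. Since $1/d=w/L$, (\ref{frac}) again gives $\|h\|_2\le E/\sqrt L$.

For equality take $F=\sqrt{1-\delta_{tk}}\,I$, $\beta=(B,0,\dots,0)$ with $B$ large, and $z=(-\epsilon,0,\dots,0)$. \qed

\medskip\noindent{\bf Remark.} The theorem covers $\delta_{1.5k}\le1/\sqrt5$ and $\delta_{2k}\le1/\sqrt3$. We have not determined the sharp noise constant for $\delta_{tk}$ between $\sqrt{(t-1)/(t+1)}$ and $\delta_*(t)$.

\subsection*{The Exact Constant under Mutual Incoherence}

Let the columns of $F$ have unit length and pairwise inner products of modulus at most $M$. For sparse $\beta$, Donoho, Elad and Temlyakov \cite{DET} bounded the error of $(P_1)$ by $E/\sqrt{1-(4k-1)M}$ when $kM<(1+M)/4$. In \cite{CXZ} stability was extended to $kM<2(1+M)/(3+\sqrt6)$, and in \cite{CWX2} to $kM<(1+M)/2$. We obtain the exact constant on a range that contains the first two.

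\begin{thm}\label{mip}
If $\beta$ is $k$-sparse and $kM\le\frac38(1+M)$, then
\[
\|\hat\beta-\beta\|_2\le\frac{\epsilon+\eta}{\sqrt{1-(k-1)M}},
\]
and equality is attained.
\end{thm}

\pf{Theorem \ref{mip}} Let $d=1-(k-1)M$ and $\rho=kM/d\le3/5$. We have $\delta_k\le(k-1)M$ and $\theta_{k,k}\le kM$ \cite[Proposition 4.1]{CXZ}. Let $T_0$ be as above. The case $h_{T_0^c}=0$ is immediate, and the case $Fh=0$ follows from Theorem \ref{A} with $t=1$.

Otherwise (\ref{kkt}) shows that $\xi=\|h_{T_0^c}\|_1/\ip{-g}{h_{T_0}}$ lies in $(0,1)$. Put $Q=\|h_{T_0}\|_2$, $e=h_{T_0}/Q$ and $e'=h_{T_0^c}/(\xi Q)$. Then $\ip g{e+e'}=0$, and both $e$ and $e'$ have $\ell_1$ norm at most $\sqrt k$. So $|\ip{Fe}{Fe'}|\le kM\le\rho\|Fe\|_2^2$, and
\[
(1+M)\|e'\|_2^2\le\|Fe'\|_2^2+M\|e'\|_1^2\le\|f\|_2^2+(1+\rho)kM=\|f\|_2^2+\rho(1+M).
\]
Proposition \ref{angle} with $\chi=\rho$ gives the bound.

For equality let $p=k$, $F^TF=(1+M)I-MJ$, $\beta=B\one$ with $B$ large, and $z=-\epsilon F\beta/\|F\beta\|_2$. Then $\beta-E\one/\sqrt{kd}$ satisfies the optimality conditions. \qed

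\section{Consequences for Gaussian Noise}\label{s5}

Let $z\sim N(0,\sigma^2I_n)$, let $n,p\ge2$, and let the columns of $F$ have unit length. Put $\lambda_p=\sigma\sqrt{2\log p}$ and $\epsilon_n=\sigma\sqrt{n+2\sqrt{n\log n}}$. By a union bound, $\|F^Tz\|_\infty\le\lambda_p$ with probability at least $1-(\pi\log p)^{-1/2}$. By Lemma 1 of \cite{CXZ}, $\|z\|_2\le\epsilon_n$ with probability at least $1-1/n$. Section \ref{s4} therefore yields the following bounds, for which we make no claim of optimality.

\begin{thm}
Under the condition on $F$ in Theorem \ref{DS}, the solutions of $(DS)$ with $\lambda=\lambda_p$ satisfy (\ref{ds}) with probability at least $1-(\pi\log p)^{-1/2}$. Under the conditions on $F$ and $\beta$ in Theorem \ref{oracle}, the solutions of $(P_1)$ with $\eta=\epsilon_n$ satisfy
\[
\|\hat\beta-\beta\|_2\le2\epsilon_n/\sqrt{1-\delta_{tk}}
\]
with probability at least $1-1/n$.
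\end{thm}

\section{Appendix}

\pf{Proposition \ref{fill}} By Proposition \ref{flat} and scaling, assume $h=1$ on $T$ and $0\le h\le1$. Let $c=L+\theta$ and $N(x)=\max(\|x\|_1,2k)$. We must show that
\[
\Phi(x)=\|Fx\|_2^2-c\|x\|_2^2+\theta N(x)^2/k
\]
is nonnegative at $h$. Let $x$ minimize $\Phi$ over the box $h\le x\le\one$. Put $N=N(x)$ and $q_i=(F^TFx)_i-cx_i+\theta N/k$.

If $x_i<1$, the right derivative of $\Phi$ in $x_i$ is nonnegative and at most $2q_i$. So $q_i\ge0$. The set $H=\{i:x_i=1\}$ contains $T$. For any $S\subset H$ with $|S|=k$ we have $N_k(x_{S^c})\le(N-k)/\sqrt k$, whence
\[
\sum_{i\in S}q_i\ge Lk-\theta(N-k)-ck+\theta N=0 .
\]
Averaging over $S$ gives $\sum_{i\in H}q_i\ge0$. Therefore $\Phi(h)\ge\Phi(x)\ge\sum_ix_iq_i\ge0$. \qed

\pf{the converse in Theorem \ref{DS}} Let $c=L+\theta$ and $\mu=2+2s/P_*$, so that $c-\theta\mu=2\Lambda/P_*>0$. Let $m\ge2k-1$ be the largest odd integer not exceeding $k\mu-1$, and put
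\[
a=\frac{2\lambda}{c-\theta m/k}\le\frac{P_*}{\sqrt k}.
\]
Let $H$ consist of the first $(m+1)/2$ indices. Define $g\in\R^m$ by $g_i=-\frac{m-1}{m+1}$ on $H$ and $g_i=1$ off $H$, so that $g\perp\one$. For large $N$ the matrix
\[
G=\begin{pmatrix}cI_m-\frac\theta kJ&\frac2Ng\one_N^T\\[2pt]\frac2N\one_Ng^T&I_N\end{pmatrix}
\]
is positive definite, since its diagonal blocks are and its off-diagonal part has norm at most $2\sqrt{m/N}$. Let $F=G^{1/2}$. Because $c\le1+\delta$, the constants $\delta_k$ and $\theta_{k,k}$ of $F$ exceed $\delta$ and $\theta$ by at most $2\sqrt{m/N}$.

Choose $z$ with $F^Tz=\lambda\one$. Let $\beta$ equal $-a$ on $H$ and $0$ elsewhere. Then $\|\beta_{-\max(k)}\|_1=(|H|-k)a\le\sqrt k\,s$.

Write $x=(x',x'')\in\R^m\times\R^N$. The vector $\beta+x$ is feasible exactly when $0\le Gx\le2\lambda$ in every coordinate. Summing the last $N$ constraints gives $2\ip g{x'}+\sum_ix_i''\ge0$. Since $\|g\|_\infty\le1$,
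\[
\|\beta+x\|_1\ge\frac{a(m-1)}2+\ip g{x'}+\|x''\|_1\ge\frac{a(m-1)}2+\frac12\|x''\|_1 .
\]
The point $x=(a\one,0)$ is feasible and attains $a(m-1)/2$. So every minimizer has $x''=0$ and $\ip g{x'}=0$. It also has $x'=a$ on $H$, because $|g_i|<1$ there. Hence $\sum_ix_i'=ma$. The first $m$ constraints now give $x_i'\le a$, so $x'=a\one$.

The solution is thus unique, and its squared error is $ma^2$. As $k\to\infty$ this tends to $\mu P_*^2=2P_*(P_*+s)$. To remove the excess $2\sqrt{m/N}$, run the construction with $(1-\varepsilon)(\delta,\theta)$ in place of $(\delta,\theta)$, take $N$ large for each $k$, and finally let $\varepsilon\to0$. \qed

\end{document}
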